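\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,bm}

\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\bD}{\bm{D}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bN}{\bm{N}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\Ga}{\bm{\Gamma}}

\title{A short proof of the learning curve approximation\\
for multi-task Gaussian process regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ashton and Sollich found self-consistency equations that approximate the
learning curves of multi-task Gaussian process (GP) regression. Their
derivation solves a system of partial differential equations and leaves the
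error uncontrolled. We obtain the same equations, in the same generality, from
one exact leave-one-out identity. A single use of the Cauchy--Schwarz
inequality then bounds their relative error. The equations are not exact in
general, but the bound shows that they become so for large training sets in
each of the three two-task scenarios that Ashton and Sollich simulated. The
asymptotic uselessness of multi-task learning, which they predicted for the
squared exponential kernel, follows for the true Bayes error. For
high-dimensional linear kernels the approximation is accurate along the entire
learning curve, uniformly in the number of tasks.
\end{abstract}

\section{Introduction and motivation}

The learning curve of GP regression~\cite{RW} records how the average Bayes
error falls with the number of training examples. For one task there are
well-known bounds and approximations in terms of the kernel eigenvalues
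$\lambda_i$~\cite{OV,Sollich,SH}, and Chai~\cite{Chai} gave bounds for two
tasks. Ashton and Sollich~\cite{AS} treated any number $T$ of tasks, with an
arbitrary inter-task covariance matrix $\bD$. Their main result says that, with
$n_\tau$ examples of noise variance $\sigma_\tau^2$ for task $\tau$, the
average Bayes errors $\eps_\tau$ are approximated by the solution of
\begin{equation}
\eps^*_\tau=\sum_i\left(\lambda_i^{-1}\bD^{-1}+
\mathrm{diag}\Bigl\{\frac{n_{\tau'}}{\sigma_{\tau'}^2+\eps^*_{\tau'}}\Bigr\}
\right)^{-1}_{\tau\tau},\qquad \tau=1,\ldots,T.
\label{AS}
\end{equation}
To reach this they extend the method of~\cite{Sollich}. They introduce $T$
auxiliary parameters, treat the $n_\tau$ as continuous, replace a random
denominator by its mean, and solve the resulting partial differential equations
by characteristics. The same route was later taken for tensor
regression~\cite{YLL}. Since $\eps^*\neq\eps$ in general
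(Sec.~\ref{sec:limits}), a proof of the result has to arrive at (\ref{AS}) with
an explicit remainder and then control that remainder. Our aim is to do both by
an argument shorter than the original heuristic one.

We use the leave-one-out method of random matrix theory~\cite{SB}, which also
underlies Yaskov's short proof of the Marchenko--Pastur law~\cite{Yaskov}.
Rigorous results for equations of the type (\ref{AS}) exist in that field.
Louart~\cite{Louart} allows examples with different covariances, and gives
additive bounds in finite dimension in terms of the concentration of quadratic
forms. Relative, dimension-free bounds are proved in~\cite{CM,MS,Cheng} for
identically distributed examples, under concentration hypotheses on the
features. Closest to our argument are~\cite{DLDM,NLLM}, which bound an averaged
inverse multiplicatively. In~\cite{DLDM} this is done by conditioning on a good
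event and estimating several leave-one-out terms separately, with the help of
Cauchy--Schwarz. Several of these works control fluctuations or give sharper
rates, which we do not attempt. The simplification here comes from collecting
all errors into \emph{one} remainder that has the full posterior covariance as
a factor. Both sums produced by Cauchy--Schwarz then collapse to the two
quantities being compared. No interpolation, good event or concentration
inequality is needed for the general bound.

Sec.~\ref{sec:setup} writes the Bayes error and the right-hand side of
(\ref{AS}) in a common notation. Sec.~\ref{sec:proof} contains the whole proof
and ends with the precise statement. In Sec.~\ref{sec:results}, which goes
beyond what is needed for (\ref{AS}), we evaluate the bound for large training
sets and for many tasks, and show why an error term is unavoidable.

\section{GP regression in feature space}
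\label{sec:setup}

The setting is that of~\cite{AS}. The functions $f_1,\ldots,f_T$ have a zero
mean GP prior with covariance $D_{\tau\tau'}C(x,x')$. Example
$\ell=1,\ldots,n$ is an observation of $f_{\tau_\ell}(x_\ell)$ with independent
Gaussian noise of variance $\sigma_{\tau_\ell}^2>0$. The task labels
$\tau_\ell$ are fixed, with $n_\tau\geq0$ of them equal to $\tau$. Training and
test inputs are independent with distribution $P$, and $\av{\ldots}$ is the
average over all of them. The kernel has a finite or infinite expansion
$C(x,x')=\sum_i\lambda_i\phi_i(x)\phi_i(x')$, with summable eigenvalues
$\lambda_1\geq\lambda_2\geq\ldots>0$ and $\av{\phi_i(x)\phi_j(x)}=\delta_{ij}$.
Rescaling the kernel, and each task together with its noise, we may take
$\sum_i\lambda_i=1$ and $D_{\tau\tau}=1$. We set
\[
\sigma=\min_\tau\sigma_\tau,\qquad \kappa=1+\sigma^{-2}.
\]

Our feature space has one block $\mathbb{R}^T$ for each eigenvalue. Let
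$\bh_{\tau i}$ be the vector whose $i$-th block is the $\tau$-th column of
$(\lambda_i\bD)^{1/2}$ and whose other blocks vanish, and put
\[
\bu_\tau(x)=\sum_i\phi_i(x)\bh_{\tau i},\qquad
\bS_\tau=\av{\bu_\tau(x)\bu_\tau(x)\T}=\sum_i\bh_{\tau i}\bh_{\tau i}\T .
\]
Then $\bu_\tau(x)\T\bu_{\tau'}(x')$ is the prior covariance. We abbreviate
$\bu_\ell=\bu_{\tau_\ell}(x_\ell)$. Likewise $\sigma_\ell$, $\eps_\ell$,
$\bS_\ell$ and $\bh_{\ell i}$ will stand for the quantities belonging to task
$\tau_\ell$.

If $\bU$ has columns $\bu_\ell/\sigma_\ell$, the usual formula~\cite{RW} for
the posterior variance of $f_\tau(x)$ reads
$V_\tau(x)=\bu_\tau(x)\T\bG\bu_\tau(x)$, where
\[
\bG=\bI-\bU(\bI+\bU\T\bU)^{-1}\bU\T
=\Bigl(\bI+\sum_\ell\frac{\bu_\ell\bu_\ell\T}{\sigma_\ell^2}\Bigr)^{-1}.
\]
The average Bayes error is therefore a sum over modes,
\[
\eps_\tau=\av{V_\tau(x)}=\sum_i\eps_{\tau i},\qquad
\eps_{\tau i}=\bh_{\tau i}\T\av{\bG}\bh_{\tau i}\in(0,\lambda_i].
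\]
The right-hand side of (\ref{AS}) has the same form. For $a\in[0,\infty)^T$ let
\[
\bR(a)=\Bigl(\bI+\sum_\tau\frac{n_\tau\bS_\tau}{\sigma_\tau^2+a_\tau}\Bigr)^{-1},
\qquad F_{\tau i}(a)=\bh_{\tau i}\T\bR(a)\bh_{\tau i}\in(0,\lambda_i],
\qquad F_\tau=\sum_iF_{\tau i}.
\]
With $\bN=\mathrm{diag}\{n_\tau/(\sigma_\tau^2+a_\tau)\}$, the matrix $\bR(a)$
is block diagonal with blocks $(\bI+\lambda_i\bD^{1/2}\bN\bD^{1/2})^{-1}$.
Hence $F_{\tau i}=(\lambda_i^{-1}\bD^{-1}+\bN)^{-1}_{\tau\tau}$, and (\ref{AS})
says $\eps^*=F(\eps^*)$. In this form it makes sense for singular $\bD$ too.

\section{Learning curve prediction and its error}
\label{sec:proof}

We have to compare $\av{\bG}$ with $\bR=\bR(\eps)$, taken at the true errors.
Write $s_\ell=\sigma_\ell^2+\eps_\ell$. Let $\bG_\ell$ be $\bG$ with example
$\ell$ left out, and let $q_\ell=\bu_\ell\T\bG_\ell\bu_\ell$ be the posterior
variance at that example given all the others. From
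$\bG_\ell-\bG=\bG_\ell(\bG^{-1}-\bG_\ell^{-1})\bG$ we have
\begin{equation}
\bG_\ell=\bG+\sigma_\ell^{-2}\bG_\ell\bu_\ell\bu_\ell\T\bG,
\qquad\mbox{hence}\qquad
\bu_\ell\T\bG_\ell=(1+q_\ell/\sigma_\ell^2)\,\bu_\ell\T\bG .
\label{loo}
\end{equation}
Because $\bu_\ell$ is independent of $\bG_\ell$, also
$\av{\bS_\ell\bG_\ell}=\av{\bu_\ell\bu_\ell\T\bG_\ell}$. Insert the first part
of (\ref{loo}) on the left and the second on the right, and rearrange:
\[
\Bigl\langle\Bigl(\frac{\bS_\ell}{s_\ell}
-\frac{\bu_\ell\bu_\ell\T}{\sigma_\ell^2}\Bigr)\bG\Bigr\rangle
=\frac{\av{\bw_\ell\bu_\ell\T\bG}}{s_\ell\sigma_\ell^2},
\qquad
\bw_\ell=(q_\ell-\eps_\ell)\bu_\ell-\bS_\ell\bG_\ell\bu_\ell .
\]
These averages exist by (\ref{loo}), since $\bG$, $\bG_\ell$ and $\bS_\ell$
have norm at most one and $\av{|\bu_\ell|^2}=1$. Summed over $\ell$, the left
side is $\av{(\bR^{-1}-\bG^{-1})\bG}=\bR^{-1}\av{\bG}-\bI$. So, exactly,
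\begin{equation}
\av{\bG}=\bR+\sum_\ell\frac{\bR\av{\bw_\ell\bu_\ell\T\bG}}{s_\ell\sigma_\ell^2}.
\label{exact}
\end{equation}
Without the sum this gives $\eps=F(\eps)$, which is (\ref{AS}), so
(\ref{exact}) already replaces the derivation in~\cite{AS}. The two terms of
$\bw_\ell$ are the counterparts of the two approximations made there. The first
is the deviation of the denominator $\sigma_\ell^2+q_\ell$ from $s_\ell$. The
second accounts for the change in $\bG$ caused by a single example.

To bound the sum, fix $\tau$ and $i$ and write $\bh=\bh_{\tau i}$. The vector
$\bR\bh$ lies in block $i$, so $\bh\T\bR\bw_\ell=b_\ell r_{\ell i}$ with the
non-random factor $b_\ell=\bh\T\bR\bh_{\ell i}$ and
\begin{equation}
r_{\ell i}=(q_\ell-\eps_\ell)\phi_i(x_\ell)-\bh_{\ell i}\T\bG_\ell\bu_\ell .
\qquad\mbox{Define}\qquad
\delta_i^2=\max_\ell\frac{\av{r_{\ell i}^2}}{s_\ell\sigma_\ell^2},
\label{delta}
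\end{equation}
with $\delta_i=0$ if there are no examples. Cauchy--Schwarz, applied jointly to
the sum and the average in (\ref{exact}), gives
\[
\bigl(\eps_{\tau i}-F_{\tau i}(\eps)\bigr)^2
=\Bigl(\sum_\ell\frac{b_\ell\av{r_{\ell i}\,\bu_\ell\T\bG\bh}}
{s_\ell\sigma_\ell^2}\Bigr)^2
\leq\delta_i^2\,\Bigl(\sum_\ell\frac{b_\ell^2}{s_\ell}\Bigr)
\Bigl\langle\sum_\ell\frac{(\bu_\ell\T\bG\bh)^2}{\sigma_\ell^2}\Bigr\rangle .
\]
Both sums collapse by the definitions of $\bR$ and $\bG$, as in the Ward
identity for resolvents:
\begin{equation}
\sum_\ell\frac{b_\ell^2}{s_\ell}=\bh\T\bR(\bR^{-1}-\bI)\bR\bh\leq\bh\T\bR\bh,
\qquad
\sum_\ell\frac{(\bu_\ell\T\bG\bh)^2}{\sigma_\ell^2}
=\bh\T\bG(\bG^{-1}-\bI)\bG\bh\leq\bh\T\bG\bh .
\label{ward}
\end{equation}
Thus $(\eps_{\tau i}-F_{\tau i}(\eps))^2\leq
\delta_i^2\,\eps_{\tau i}F_{\tau i}(\eps)$. Since
$|\ln(y/z)|\leq|y-z|/\sqrt{yz}$ for $y,z>0$, the ratio
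$\eps_{\tau i}/F_{\tau i}(\eps)$ lies between $e^{-\delta_i}$ and
$e^{\delta_i}$.

It remains to pass from an approximate solution of $a=F(a)$ to the exact one.
For this we use a familiar monotonicity and scaling argument
(cf.~\cite{Yates,LC}). The map $F$ takes values in $(0,1]^T$, which is complete
in the metric $d(a,a')=\max_\tau|\ln(a_\tau/a'_\tau)|$. On this set the
derivative of $\ln(\sigma_\tau^2+a_\tau)$ with respect to $\ln a_\tau$ lies
between $0$ and $\theta=1/(1+\sigma^2)$. Each of $\bR(a)^{-1}$ and
$\bR(a')^{-1}$ is therefore at most $e^{\theta d(a,a')}$ times the other, in
the positive semidefinite order, and the same follows for their inverses. Hence
$d(F(a),F(a'))\leq\theta\,d(a,a')$. By the contraction principle $F$ has a
unique fixed point $\eps^*$, and
$d(\eps,\eps^*)\leq d(\eps,F(\eps))+\theta\,d(\eps,\eps^*)$. As
$1/(1-\theta)=\kappa$, we have proved the main result.

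\medskip\noindent\textbf{Theorem.} \emph{For any number of tasks, inter-task
covariance, kernel, input distribution, noise levels and sample sizes as in
Sec.~\ref{sec:setup}, the equations (\ref{AS}) have a unique non-negative
solution $\eps^*$, which can be found by iteration. The true average Bayes
errors obey these equations up to the remainder in (\ref{exact}). With
$\delta_i$ as in (\ref{delta}),}
\begin{equation}
\Bigl|\ln\frac{\eps_{\tau i}}{F_{\tau i}(\eps)}\Bigr|\leq\delta_i,
\qquad\quad
\max_\tau\Bigl|\ln\frac{\eps_\tau}{\eps^*_\tau}\Bigr|
\;\leq\;\kappa\max_\tau\Bigl|\ln\frac{\eps_\tau}{F_\tau(\eps)}\Bigr|
\;\leq\;\kappa\sup_i\delta_i .
\label{main}
\end{equation}

\section{Consequences and discussion}
\label{sec:results}

We now estimate $\delta_i$ for bounded kernels, $C(x,x)\leq B$; for unbounded
ones it may be infinite. We have $0\leq q_\ell\leq B$. The mean $\av{q_\ell}$
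is the average Bayes error with one example fewer, so
$\eps_\ell\leq\av{q_\ell}\leq1\leq B$. Also
$(\bh_{\ell i}\T\bG_\ell\bu_\ell)^2\leq
(\bh_{\ell i}\T\bG_\ell\bh_{\ell i})\,q_\ell\leq q_\ell$. Inserting these facts
into (\ref{delta}) gives
\begin{equation}
\delta_i\leq\frac{B+1}{\sigma^2},\qquad\quad
\delta_i^2\leq\frac{3}{\sigma^4}\max_\ell
\Bigl(\av{q_\ell^2\phi_i^2(x_\ell)}+2\av{q_\ell}\Bigr).
\label{crude}
\end{equation}
By the first bound, (\ref{AS}) is always correct to within a factor that
depends only on $B$ and $\sigma$, and this factor tends to one for large noise.

\subsection{Large training sets}
\label{sec:large}

Fix the prior, the input distribution and the noise levels. We show that
$\eps_\tau/\eps^*_\tau\to1$ for every task in two situations, which between
them cover the three two-task scenarios of~\cite{AS}.

Suppose first that $C$ is continuous on a compact metric space, as for squared
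exponential (SE) or Ornstein--Uhlenbeck kernels with inputs in $[0,1]$. Let
each $n_\tau$ either tend to infinity or stay zero, so that pure transfer
learning is included. Given $\eta>0$, divide the support of $P$ into finitely
many cells within which $|\bu_\tau(x)-\bu_\tau(x')|^2\leq\eta$, and discard
those of probability zero. Leave out example $\ell$, and let $m$ be the
smallest number of remaining examples of task $\tau_\ell$ in any cell. The
posterior mean predicts at least as well as the average of these outputs in the
cell of $x_\ell$, so
\[
q_\ell\leq\min(B,\ \eta+\sigma_\ell^2/m).
\]
Here $m$ is independent of $x_\ell$ and tends to infinity in probability. Since
$\av{\phi_i^2}=1$ and $\eta$ is arbitrary, we get $\av{q_\ell}\to0$ and, from
(\ref{crude}), $\sup_i\delta_i\to0$. The claim follows from (\ref{main}).

Suppose next that $C$ is bounded and $\lambda_i\propto\beta^{\,i}$ with
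$0<\beta<1$. This is the spectrum of the SE kernel with one-dimensional
Gaussian inputs~\cite[Sec.~4.3.1]{RW}. Let $n_\tau/n\to\pi_\tau>0$. Then $\bN$
lies between two fixed positive multiples of $n\bI$, so $F_{\tau i}(\eps)$ is
of order $\min(\lambda_i,1/n)$, uniformly in $i$. By (\ref{main}) and the first
bound in (\ref{crude}), so is $\eps_{\tau i}$. Summing over $i$ shows that
$F_\tau(\eps)$ and $\eps_\tau$ are of order $(\ln n)/n$, and the same argument
with one example fewer applies to $\av{q_\ell}$. Now $\lambda_i\phi_i^2\leq B$
gives $\av{q_\ell^2\phi_i^2(x_\ell)}\leq B^2\av{q_\ell}/\lambda_i$, and hence
\[
\delta_i^2=O\Bigl(\frac{\ln n}{n\lambda_i}\Bigr).
\]
This tends to zero uniformly over the modes with $\lambda_i\geq(\ln n)^2/n$.
The other modes contribute only $O((\ln\ln n)/n)$ to $\eps_\tau$ and to
$F_\tau(\eps)$. So $\eps_\tau/F_\tau(\eps)\to1$, and (\ref{main}) again gives
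the claim.

\subsection{Asymptotic uselessness}

The asymptotic calculation of~\cite{AS} now applies to the true errors. Take
either situation above, with $n_\tau/n\to\pi_\tau>0$. Then $\eps_\tau\to0$, so
$\bN/n\to\Ga=\mathrm{diag}\{\gamma_\tau\}$ with
$\gamma_\tau=\pi_\tau/\sigma_\tau^2$. By the scaling argument of
Sec.~\ref{sec:proof}, replacing $\bN$ by $n\Ga$ changes $F_\tau$ by a factor
tending to one. Let $\mu_k$ be the non-zero eigenvalues of
$\Ga^{1/2}\bD\Ga^{1/2}$, with orthonormal eigenvectors $\bm{v}_k$, and let
$g(t)=\sum_i(\lambda_i^{-1}+t)^{-1}$. Diagonalizing, we get
\[
\eps_\tau\sim\gamma_\tau^{-1}\sum_k v_{k,\tau}^2\,\mu_k\,g(n\mu_k).
\]
The case $T=1$ shows that the error obtained by ignoring the other tasks is
asymptotic to $g(n\gamma_\tau)$. If $g(ct)/g(t)\to c^{-\alpha}$ as
$t\to\infty$ for all $c>0$, the ratio of the two errors therefore tends to
$\sum_k v_{k,\tau}^2(\mu_k/\gamma_\tau)^{1-\alpha}$. For the SE kernel with
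Gaussian inputs $g(t)$ is asymptotically proportional to $(\ln t)/t$, so
$\alpha=1$. The limit is then $1$ whenever $\bD$ is invertible: to leading
order the other tasks do not help.

\subsection{Many tasks in high dimension}
\label{sec:many}

For large training sets the errors in the denominators of (\ref{AS}) become
negligible. The theorem also applies where they do not. Let $x$ be uniform on
$\{-1,1\}^M$ and let $\phi_i(x)$ be its $i$-th coordinate, so that $C$ is a
linear kernel with arbitrary eigenvalues. Then $\phi_i^2=1$,
$|\bu_\tau(x)|=1$ and $q_\ell\leq1$. We bound the three contributions to
$r_{\ell i}$: the bias of $q_\ell$, its variance, and the last term in
(\ref{delta}).

Fix $\tau$ and $x$, and put $\xi_\ell=\bu_\ell\T\bG_\ell\bu_\tau(x)$. Given the
other inputs, this is a weighted sum of independent signs, with second moment
at most $\|\bS_\ell\|=\lambda_1$. The fourth moment of such a sum is at most
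three times its squared second moment, so
$\av{\xi_\ell^4}\leq3\lambda_1\av{\xi_\ell^2}$. By (\ref{loo}), leaving out
example $\ell$ raises $V_\tau(x)$ by $\xi_\ell^2/(\sigma_\ell^2+q_\ell)$. In
particular $0\leq\av{q_\ell}-\eps_\ell\leq\lambda_1/\sigma^2$.

For the variance we use the Efron--Stein inequality~\cite[Thm.~3.1]{BLM}: if
$Z$ is a square-integrable function of independent variables and $Z_\ell$ does
not depend on the $\ell$-th, then
$\mathrm{Var}\,Z\leq\sum_\ell\av{(Z-Z_\ell)^2}$. From (\ref{loo}) we have
$|\xi_\ell|\leq\kappa|\bu_\ell\T\bG\bu_\tau(x)|$. The second part of
(\ref{ward}) holds for any vector $\bh$, and with $\bh=\bu_\tau(x)$ it gives
$\sum_\ell\xi_\ell^2/\sigma_\ell^2\leq\kappa^2$. Hence, for all sample sizes,
\[
\mathrm{Var}\,V_\tau(x)\leq\sum_\ell\frac{\av{\xi_\ell^4}}{\sigma_\ell^4}
\leq\frac{3\lambda_1\kappa^2}{\sigma^2}.
\]
Sign changes of the coordinates preserve $C$ and $P$, so the distribution of
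$V_\tau(x)$ does not depend on $x$. The same bound therefore holds for
$\mathrm{Var}\,q_\ell$.

Finally, $\av{(\bh_{\ell i}\T\bG_\ell\bu_\ell)^2}\leq
\lambda_1|\bh_{\ell i}|^2\leq\lambda_1^2$. Adding the three contributions gives
$\av{r_{\ell i}^2}^{1/2}\leq\kappa(\lambda_1+\sqrt{3\lambda_1}/\sigma)$, and
(\ref{main}) becomes
\begin{equation}
\max_\tau\Bigl|\ln\frac{\eps_\tau}{\eps^*_\tau}\Bigr|
\leq\frac{\kappa^2}{\sigma^2}
\Bigl(\lambda_1+\frac{\sqrt{3\lambda_1}}{\sigma}\Bigr).
\label{linear}
\end{equation}
For $\lambda_1=O(1/M)$ and fixed $\sigma$ the relative error is $O(M^{-1/2})$,
uniformly in $T$, $\bD$ and all the $n_\tau$.

\subsection{Limits of the approximation}
\label{sec:limits}

Sollich and Halees~\cite{SH} observed that kernels with the same eigenvalues
can have different learning curves. A simple case of their construction shows
that (\ref{AS}) cannot be an identity. Take $T=1$, $\sigma=1$, $n=M$ and $M$
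eigenvalues equal to $1/M$. Then (\ref{AS}) reads $(\eps^*)^2+\eps^*=1$, so
$\eps^*=0.618\ldots$. By (\ref{linear}), this is the true limit for the linear
kernel as $M\to\infty$. But the kernel $C(x,x')=\delta_{xx'}$ on $M$ equally
likely points has the same eigenvalues. Its posterior variance at a point seen
$m$ times is $1/(1+m)$, and $m$ becomes Poisson with mean one. Hence
$\eps\to1-1/e=0.632\ldots$. An error bound that vanishes in the first case must
therefore involve the eigenfunctions, as $\delta_i$ does.

\section{Conclusion}

The multi-task learning curve equations of~\cite{AS} follow from the
independence of each example from the others, combined with a rank-one update.
This gives the exact identity (\ref{exact}) without auxiliary parameters or
differential equations. Cauchy--Schwarz and a contraction then give the
relative error bound (\ref{main}), and with it asymptotic exactness in the
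settings of Secs.~\ref{sec:large} and~\ref{sec:many}.

Our explicit estimates deteriorate at low noise, so they do not account for the
numerical accuracy seen in~\cite{AS} at moderate $n$ and small $\sigma$. It
would be interesting to sharpen them there. The derivation of (\ref{exact})
makes no use of the product form of the covariance, and so may also be a useful
starting point for more general multi-task priors.

\end{document}
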